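# A Short Proof of the Limit Theorem for the Short Expansion of Conditional Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Kubkowski, Mielniczuk and Teisseyre (2021) proved that the plug-in estimator of the Short Expansion of Conditional Mutual Information ($SECMI$) has either a normal limit at rate $n^{-1/2}$ or a Gaussian quadratic form as its limit at rate $n^{-1}$. We derive this theorem from one scalar identity and the central limit theorem. The proof needs no partial derivatives, multivariate Taylor formula or covariance calculation. It allows zero cell probabilities and applies unchanged to every linear combination of marginal entropies. We also shorten the proof of the companion theorem, which describes the non-normal case for a binary response, by reducing it to the fact that two distinct probability vectors span the plane. An example shows that this description fails for ternary variables.

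**Keywords:** conditional independence tests, mutual information, plug-in estimator, asymptotic distribution, quadratic forms

## 1. Introduction

This paper concerns the asymptotic distribution of a statistic for testing whether discrete variables $X$ and $Y$ are independent given $Z=(Z_1,\ldots,Z_m)$. The usual statistic, sample conditional mutual information ($CMI$), uses a contingency table whose size is exponential in $m$. Kubkowski, Mielniczuk and Teisseyre (2021), cited below as KMT, replace it by $SECMI$, which uses only margins of dimension at most three. In feature selection the same quantity is known as the $CIFE$ criterion (Lin and Tang, 2006).

The main result of KMT, their Theorem 2, gives the limit law of sample $SECMI$. The limit is normal if a certain variance is positive, and a quadratic form in normal variables otherwise. Their Theorem 3 determines when this variance vanishes for binary $Y$.

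Such dichotomies were found earlier for multiinformation (Studený, 1987) and for likelihood ratios (Vuong, 1989). Kontoyiannis and Skoularidou (2016) treat mutual and directed information of Markov chains, using likelihood ratio theory for the chi square limit. KMT use the second order delta method, which requires differentiating $SECMI$ twice with respect to the probabilities of the full table. The same method appears in later work on $CMI$ (Łazęcka et al., 2022) and on mutual information (Marinescu, 2026). We are not aware of an earlier proof of the theorem for $SECMI$ by another method.

Here we treat each cell of each margin separately. This writes the estimation error exactly as an average of iid variables plus a weighted sum of squares, and both limits can be read from that formula.

The ingredients are classical. For a single entropy, the exact decomposition into a sample mean and a Kullback–Leibler divergence is used by Antos and Kontoyiannis (2001) and Paninski (2003). The cellwise comparison of this divergence with a sum of squares is the textbook link between the $G^2$ and Pearson statistics (Agresti, 2002, Chapter 14). Our observation is that these two steps, applied to all margins at once, prove the whole theorem of KMT, including its formulas for the variance and the quadratic form.

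Section 2 fixes notation and Section 3 states the results. Section 4 compares the proofs with the original ones, and Section 5 concludes. The proofs are in the appendices, with the main theorem in Appendix A.

## 2. Preliminaries

Let $V=(X,Y,Z_1,\ldots,Z_m)$ have mass function $p$ with finite support $\mathcal V$. Let $\hat p$ be the vector of sample fractions of iid copies $V_1,\ldots,V_n$ of $V$. The central limit theorem for the indicator vectors of the observations gives

$$W_n:=n^{1/2}(\hat p-p)\xrightarrow{d}W\sim N(0,\Sigma),\qquad \Sigma=n\operatorname{Var}(\hat p-p)=\operatorname{diag}(p)-pp^T. \tag{1}$$

Logarithms are natural and $0\log 0=0$. For base 2, divide $F$, $\ell$ and $H$ below by $\log 2$.

For a nonempty set $A$ of coordinates, $V_A$ is the corresponding subvector of $V$. The letter $a$ runs over its support, which has $K_A$ elements. The $A$-margin of a vector $w\in\mathbb R^{\mathcal V}$ is $w_A(a)=\sum_{v:\,v_A=a}w(v)$. In particular $p_A(a)>0$.

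Given real coefficients $c_A$, define for a probability vector $q$ on $\mathcal V$

$$F(q)=\sum_A c_A\sum_a q_A(a)\log q_A(a),$$

and put

$$\ell(v)=\sum_A c_A\log p_A(v_A),\qquad \sigma^2=\operatorname{Var}\ell(V),\qquad H(v,v')=\sum_A c_A\frac{\mathbf 1\{v_A=v'_A\}}{p_A(v_A)}.$$

Grouping terms by the value of $v_A$ gives, for every $w$,

$$\sum_v w(v)\ell(v)=\sum_A c_A\sum_a w_A(a)\log p_A(a),\qquad w^THw=\sum_A c_A\sum_a\frac{w_A(a)^2}{p_A(a)}. \tag{2}$$

Taking $w=p$ in the first equality shows that $F(p)=\mathbb E\,\ell(V)$.

We now specialize to $SECMI$, dropping the subscript of a margin when its arguments identify it. Let

$$r(x,y)=\frac{p(x,y)}{p(x)p(y)}=\frac{p(y|x)}{p(y)},\qquad r_s(x,y,z_s)=\frac{p(x,y,z_s)p(z_s)}{p(x,z_s)p(y,z_s)}=\frac{p(y|x,z_s)}{p(y|z_s)}. \tag{3}$$

The mutual information is $I(X,Y)=\mathbb E\log r$, its conditional version is $I(X,Y|Z_s)=\mathbb E\log r_s$, and by definition

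$$SECMI=(1-m)I(X,Y)+\sum_{s=1}^m I(X,Y|Z_s).$$

Thus $SECMI=F(p)$, with plug-in estimator $\widehat{SECMI}=F(\hat p)$, for the coefficients

$$c_{XY}=1-m,\quad c_X=c_Y=m-1,\quad c_{XYZ_s}=c_{Z_s}=1,\quad c_{XZ_s}=c_{YZ_s}=-1, \tag{4}$$

all others being zero. For this choice

$$\ell=\log\Big(r^{1-m}\prod_{s=1}^m r_s\Big), \tag{5}$$

so $\sigma^2$ is the variance $\sigma^2_{\widehat{SECMI}}$ in formula (23) of KMT. Likewise

$$\begin{aligned}H(v,v')={}&(1-m)\left(\frac{\mathbf 1\{x=x',y=y'\}}{p(x,y)}-\frac{\mathbf 1\{x=x'\}}{p(x)}-\frac{\mathbf 1\{y=y'\}}{p(y)}\right)\\&+\sum_{s=1}^m\mathbf 1\{z_s=z'_s\}\left(\frac{\mathbf 1\{x=x',y=y'\}}{p(x,y,z_s)}-\frac{\mathbf 1\{x=x'\}}{p(x,z_s)}-\frac{\mathbf 1\{y=y'\}}{p(y,z_s)}+\frac1{p(z_s)}\right)\end{aligned}$$

is the matrix in their formula (44).

## 3. Properties of $SECMI$

### 3.1 Asymptotic Distribution of $SECMI$

With the coefficients (4), the following result is Theorem 2 of KMT. Their assumptions that $m>1$ and that all cells have positive probability are not needed.

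**Theorem 1** *Let the coefficients $c_A$ be arbitrary.*

*(i) If $\sigma^2>0$, then*
$$n^{1/2}\big(F(\hat p)-F(p)\big)\xrightarrow{d}N(0,\sigma^2).$$

*(ii) If $\sigma^2=0$, then*
$$2n\big(F(\hat p)-F(p)\big)\xrightarrow{d}W^THW,\qquad W\sim N(0,\Sigma).$$

The proof in Appendix A establishes the exact equality

$$F(\hat p)-F(p)=\frac1n\sum_{i=1}^n\big(\ell(V_i)-\mathbb E\,\ell(V)\big)+\frac{Q_n}{2n}, \tag{6}$$

where $Q_n$ is an explicit weighted sum of squares. Whatever the value of $\sigma^2$, $Q_n$ converges in law to $W^THW$. The two cases differ only in whether the first term is present.

### 3.2 The Case of Zero Variance

The next result is Theorem 3 of KMT. It is proved in Appendix B.

**Theorem 2** *Take the coefficients (4) with $m\ge1$. Assume that $Y$ is binary and $p(x,y,z)>0$ for all $x,y,z_1,\ldots,z_m$. Then $\sigma^2=0$ if and only if one of the following mutually exclusive conditions holds:*

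1. *$X\perp Y$, and $X\perp Y|Z_s$ for every $s$;*
2. *$X\not\perp Y$, exactly one index $s_0$ satisfies $X\perp Y|Z_{s_0}$, and every $s\ne s_0$ satisfies both $Y\perp Z_s$ and $Y\perp Z_s|X$.*

*In both cases $\ell\equiv0$, and hence $SECMI=0$.*

**Remark 1** The statement in KMT adds that the first case always occurs when $m=1$ and $\sigma^2=0$. Only its conditional independence part follows. Indeed, let $X$ and $Y$ be obtained from a fair bit $Z_1$ by independent flips with probability $1/4$. Then $\ell=\log r_1\equiv0$, but $X$ and $Y$ are dependent, so the second case occurs.

The assumption that $Y$ is binary cannot be dropped.

**Example 1** Let $m=2$, $x,y\in\{1,2,3\}$ and $z_1,z_2\in\{-1,1\}$. Take $f_1=(1,-1,0)/2$ and $f_2=(1,1,-2)/4$, so that each of $f_1$, $f_2$ and $f_1f_2$ sums to zero. Put

$$p(x,y,z_1,z_2)=\frac1{36}\prod_{s=1}^2\big(1+z_sf_s(x)\big)\big(1+z_sf_s(y)\big),\qquad k_s(x,y)=1+f_s(x)f_s(y).$$

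This function $p$ is positive and symmetric in $x$ and $y$. Summation gives $p(x,y)=k_1k_2/9$, $p(x)=1/3$, $p(z_1)=1/2$ and

$$p(x,y,z_1)=\frac{k_2}{18}\big(1+z_1f_1(x)\big)\big(1+z_1f_1(y)\big),\qquad p(x,z_1)=\frac{1+z_1f_1(x)}6.$$

Hence $p$ is a mass function with $r=k_1k_2$ and $r_1=k_2$, and in the same way $r_2=k_1$. By (5), $\ell\equiv0$ and $\sigma^2=0$. Neither $r_1$ nor $r_2$ is identically 1, so neither case of Theorem 2 holds.

### 3.3 Higher-Order Expansions and $CMI$

Every truncation of the Möbius expansion of $CMI$ is a linear combination of marginal entropies, so Theorem 1 covers all of them. Moreover, $H$ is always the Hessian of $F$ at $p$, because margins are linear in $q$ and $(t\log t)''=1/t$. In particular, Theorem 1 contains Theorem 4 of KMT on the third order expansion. (The factor $p(z_s)$ of $r_s$ is missing from their printed formulas (28) and (70) and should be restored.)

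For $CMI$ itself, treat $Z$ as a single variable and take $m=1$ in (4). This gives the classical result that KMT state as their Theorem 1. The details are in Appendix C.

**Corollary 1** *Let $X,Y,Z$ take $I,J,K$ values, with $p(x,y,z)>0$ throughout. If $I(X,Y|Z)\ne0$, then $\sigma^2>0$ and*
$$n^{1/2}\big(\hat I(X,Y|Z)-I(X,Y|Z)\big)\xrightarrow{d}N(0,\sigma^2).$$
*If $I(X,Y|Z)=0$, then $2n\hat I(X,Y|Z)\xrightarrow{d}\chi^2_{(I-1)(J-1)K}$.*

## 4. Comparison with the Original Proofs

Both proofs of Theorem 1 end with the central limit theorem and Slutsky's lemma. Table 1 compares the work that comes before.

| Step in KMT (their numbering) | In Appendix A |
|---|---|
| Gradient with respect to the full table, (43) | Not needed |
| Second partial derivatives, (44) | Not needed: $H$ is the matrix of a weighted sum of squares |
| Multivariate Taylor formula with a third derivative bound, (39) | One scalar identity and the limit $\log t/(t-1)\to1$ |
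| Variance of the linear term computed from $\Sigma$, (40), then matched with (23) | Not needed: the term is a centered sample mean of $\ell$ |

Table 1: Steps in the two proofs of the main theorem.

Quoting the second order delta method as a known theorem would remove the third step of the original proof, but would leave the other three.

For Theorem 2 we keep the plan of KMT: show that each $r_s$ equals $1$ or $r$, and then count exponents. They carry it out through a separate lemma and a case analysis, in their formulas (45)–(68). Appendix B replaces the elimination in that lemma by one orthogonality relation and treats all $m$ together.

## 5. Conclusions and Future Work

The limit theorem for $SECMI$ follows by summing a scalar identity over the cells of the margins involved. The particular coefficients of $SECMI$ matter only in deciding when the variance vanishes. For binary $Y$ this is a question about vectors in the plane. Example 1 shows that larger alphabets admit other distributions with zero variance, and we do not classify them here.

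## Appendix A. Proof of Theorem 1

**Proof** For $t\ge0$ define

$$g(t)=\frac{2(t\log t-t+1)}{(t-1)^2}\quad(t\ne1),\qquad g(1)=1.$$

By l'Hôpital's rule, $\lim_{t\to1}g(t)=\lim_{t\to1}\log t/(t-1)=1$, so $g$ is continuous at 1. For $\alpha>0$ and $\beta\ge0$, the definition of $g(\beta/\alpha)$ rearranges to

$$\beta\log\beta=\beta\log\alpha+(\beta-\alpha)+g\Big(\frac\beta\alpha\Big)\frac{(\beta-\alpha)^2}{2\alpha}.$$

Put $\alpha=p_A(a)$ and $\beta=\hat p_A(a)$, multiply by $c_A$, and sum over $A$ and $a$. The left side becomes $F(\hat p)$. On the right, the first terms add up to $n^{-1}\sum_i\ell(V_i)$, by (2) with $w=\hat p$. The second terms add up to zero, since $\hat p_A$ and $p_A$ both have total mass 1. The third terms add up to $Q_n/(2n)$, where

$$Q_n=\sum_Ac_A\sum_a g\Big(\frac{\hat p_A(a)}{p_A(a)}\Big)\frac{(W_n)_A(a)^2}{p_A(a)}.$$

Subtracting $F(p)=\mathbb E\,\ell(V)$ gives (6).

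By (1), $W_n\xrightarrow{d}W$ and $\hat p\to p$ in probability, so each of the finitely many factors $g(\cdot)$ tends to 1 in probability. Slutsky's lemma, the continuous mapping theorem and (2) give $Q_n\xrightarrow{d}W^THW$.

(i) Multiply (6) by $n^{1/2}$. The first term converges in law to $N(0,\sigma^2)$ by the central limit theorem. The second, $Q_n/(2n^{1/2})$, tends to zero in probability.

(ii) If $\sigma^2=0$, every summand in the first term of (6) is zero. Therefore $2n(F(\hat p)-F(p))=Q_n\xrightarrow{d}W^THW$. ■

## Appendix B. Proof of Theorem 2

**Proof** Note that $X\perp Y$ means $r\equiv1$, and $X\perp Y|Z_s$ means $r_s\equiv1$.

Suppose that $\sigma^2=0$. By (5) and the positivity of $p$, the product $r^{1-m}\prod_sr_s$ is constant. Its factors are positive and only $r_s$ involves $z_s$, so $r_s=r_s(x,y)$ does not depend on $z_s$. By (3),

$$p(y|x,z_s)=r_s(x,y)\,p(y|z_s). \tag{7}$$

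Summing over $y$ shows that the vector $\big(r_s(x,y)-1\big)_y\in\mathbb R^2$ is orthogonal to $p(\cdot|z_s)$ for all $x$ and $z_s$. For each $s$ there are two possibilities.

- If $Y\not\perp Z_s$, two of the probability vectors $p(\cdot|z_s)$ differ. They are not proportional, so they span $\mathbb R^2$. Hence $r_s\equiv1$.
- If $Y\perp Z_s$, the right side of (7) is $r_s(x,y)p(y)$, which is free of $z_s$. Hence $Y\perp Z_s|X$ and $r_s=p(y|x)/p(y)=r$.

If $r\equiv1$, it follows that all $r_s\equiv1$, which is case 1. Otherwise $r$ is not constant, because $\sum_yr(x,y)p(y)=1$. Let $k$ be the number of indices with $r_s\equiv1$. The constant product equals $r^{1-m}r^{m-k}=r^{1-k}$, so $k=1$. All other indices fall under the second possibility, which gives case 2.

Conversely, in case 1 every factor in (5) equals 1. In case 2 we have $r_{s_0}\equiv1$, and (3) gives $r_s=r$ for $s\ne s_0$. Either way $\ell\equiv0$, so $\sigma^2=0$ and $SECMI=\mathbb E\,\ell(V)=0$. ■

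## Appendix C. Proof of Corollary 1

**Proof** If $\sigma^2=0$, then $p(x,y,z)=C\,p(x,z)p(y,z)/p(z)$ for a constant $C$. Summation gives $C=1$, so $I(X,Y|Z)=0$. The first assertion now follows from Theorem 1 (i).

Suppose that $I(X,Y|Z)=0$, that is, $X\perp Y|Z$. Then $\ell\equiv0$ and Theorem 1 (ii) applies. Like KMT, we identify the limit by showing that $H\Sigma$ is idempotent and taking its trace. We use projections for this, as is customary for log-linear models (Haberman, 1974).

The matrix $P_A(v,v')=\mathbf 1\{v_A=v'_A\}\,p(v')/p_A(v_A)$ represents conditional expectation given $V_A$. It is idempotent, has row sums 1, and has trace $K_A$. We have $H\operatorname{diag}(p)=\sum_Ac_AP_A$, and $Hp=0$ because $\sum_Ac_A=0$. Conditional independence gives $P_{XZ}P_{YZ}=P_{YZ}P_{XZ}=P_Z$. Therefore

$$H\Sigma=\mathrm{Id}-P_{XZ}-P_{YZ}+P_Z=(\mathrm{Id}-P_{XZ})(\mathrm{Id}-P_{YZ}).$$

This product of commuting idempotents is idempotent, with trace $d=IJK-IK-JK+K=(I-1)(J-1)K$. The symmetric matrix $\Sigma^{1/2}H\Sigma^{1/2}$ has the same characteristic polynomial as $H\Sigma$, so it is an orthogonal projection of rank $d$. Writing $W=\Sigma^{1/2}\xi$ with $\xi$ standard normal gives $W^THW\sim\chi^2_d$. ■
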